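# Daedalus: Adaptive Conditioning in Polynomial Time for QoS Degradation and Length-Bounded Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Quality of Service Degradation (QoSD) asks for the cheapest increase of edge weights that pushes $k$ source-target distances up to a threshold $T$. For nonlinear weight functions, the known approximation ratios grow linearly with the number of hops on a short path, which can be of order $n$. Even for the classical special case of a length-bounded $s$–$t$ edge cut, the best ratio in terms of $n$ has been $O(n^{2/3})$ since 2006. For every fixed $\varepsilon>0$, we give a randomized polynomial-time $O(n^{\varepsilon})$-approximation for length-bounded cut. We extend it to an $O(n^{\varepsilon}\min\{k,\sqrt n\}\log 2T)$-approximation for QoSD on directed graphs with arbitrary non-decreasing weight functions. The threshold is met exactly. The algorithm, Daedalus, has three parts: (1) Weave, which arranges constant-degree Sherali–Adams relaxations in a tree of logarithmic depth; (2) Settle, which solves this relaxation in polynomial time although the tree depends on its own solution; and (3) Sever, which rounds the solution.

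## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ nodes. Spending an integer budget $x_e\le b_e$ on edge $e$ gives it weight $f_e(x_e)$. Each $f_e$ is non-decreasing, takes nonnegative integer values, and is given by a value oracle. For pairs $(s_1,t_1),\dots,(s_k,t_k)$ and an integer $T\ge1$, the QoSD problem [1, 2] is

$$
\min_{\mathbf x\in\mathbb Z^E}\|\mathbf x\|_1\quad\text{subject to}\quad \mathrm{SP}_G(s_i,t_i;\mathbf x)\ge T\ \ \forall i,\qquad 0\le x_e\le b_e\ \ \forall e .
$$

Here $\mathrm{SP}_G$ is the shortest-path distance under the weights $f_e(x_e)$. Numbers are written in binary, and instances are assumed feasible.

Do et al. [1] seek a method with a guarantee for nonlinear weights on large networks. The ratio they state is proportional to $1+h\ln n+\ln(T/\bar\epsilon)$, where $h=\lceil T/\min_e f_e(0)\rceil$ and $\bar\epsilon$ is an allowed shortfall. This says little when short paths have many hops, as they do in road networks. We ask whether the polynomial dependence on $h$ can be removed.

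There are three obstacles. First, the path LP has integrality gap $\Omega(n^{2/3})$ already for one pair [3]. Second, our rounding of a stronger relaxation conditions on $\Theta(\log n)$ adaptively chosen events, for which known solvers take time $n^{O(\log n)}$. Third, solving the pairs separately loses a factor $k$, which can be of order $n^2$.

Our contributions are as follows.

- **Length-bounded cut.** We obtain ratio $O(n^\varepsilon)$ in polynomial time, for directed or undirected graphs, edge or node deletions, and arbitrary costs (Theorem 3).
- **QoSD.** We obtain ratio $O(n^\varepsilon\min\{k,\sqrt n\}\log 2T)$ with no assumption on the shape of the $f_e$ (Theorem 4). To our knowledge, no ratio sublinear in $n$ was known for QoSD, even with polynomially bounded $T$.
- **A solver for deep adaptive conditioning.** We condition only on averages of many variables. Such a choice becomes obsolete only after many moments have moved, and a perceptron potential pays for the movement (Theorem 1).

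## 2 Related Work

**Network Interdiction.** Nguyen and Thai [2] introduced QoSD, generalizing length-bounded multicut [6], and gave ratio $O(h\ln n+\ln T)$. For one pair with unit lengths, unit costs and length bound $L$, Baier et al. [3] gave ratio $O(\min\{L,n^2/L^2\})\le O(n^{2/3})$ for edge deletions and $O(\sqrt n)$ for node deletions. Chlamtáč and Kolman [4] improved the constants for bounded $L$. Exact algorithms are known under treewidth restrictions [7]. Lee [5] ruled out every constant ratio for one pair under the Unique Games Conjecture. With many pairs, QoSD contains directed multicut. That problem is hard to approximate within $2^{\log^{1-\varepsilon}n}$ unless $\mathrm{NP}\subseteq\mathrm{ZPP}$ [10]. Gupta [8] gave it ratio $O(\sqrt n)$, and the current record is $n^{1/3+o(1)}$ [9].

**Possible Solving Methods.** We use the Sherali–Adams hierarchy [11]. Conditioning to remove correlations comes from [12, 13], and trading enumeration against decomposition into small pieces goes back to [14]. The closest solver is that of Guruswami and Sinop [15], which computes only the part of a hierarchy solution that the rounding reads. The exponent of its running time grows linearly with the number of adaptive stages, which they observe is unavoidable in general under the Exponential Time Hypothesis. Settle avoids this by using the stability of our particular choices. Its analysis adapts the perceptron argument [16], with weights resembling the reach probabilities of [17]. The extension to many pairs adapts Gupta's charging scheme [8], together with region growing [18] and approximate separation [19].

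## 3 Daedalus

Sections 3.1–3.3 treat one pair $s\ne t$ in a directed multigraph. Arcs have integer lengths $\ell_e\ge0$ and costs $c_e\in\mathbb Q_{\ge0}\cup\{\infty\}$. For an integer $L\ge1$, an *$L$-cut* is a set $F$ of finite-cost arcs with $\mathrm{dist}_{G-F}(s,t)\ge L$. Let $F^*$ be a cheapest $L$-cut, of cost $\mathsf{OPT}$.

**States.** A *state* is a pair $(v,i)$ with $0\le i<L$. The states of $v$ form its *column*. An arc $e=(u,v)$ labels the *transitions* $(u,i)\to(v,i')$ with $i'\ge i+\ell_e$. A set $F$ *hits* a path of transitions if it contains one of the path's labels. Thus $F$ is an $L$-cut exactly when it hits all paths from $(s,0)$ to $(t,L-1)$.

We use Boolean variables $X_z$ for states and $Y_e$ for arcs. Their intended values are $X^*_{(v,i)}=\mathbf 1[\mathrm{dist}_{G-F^*}(s,v)\le i]$ and $Y^*_e=\mathbf 1[e\in F^*]$. These values make the following *forbidden* products vanish:

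- $1-X_{(s,0)}$, $X_{(t,L-1)}$, and $Y_e$ when $c_e=\infty$;
- $X_{(v,i)}(1-X_{(v,i')})$ for $i\le i'$;
- $X_z(1-X_{z'})(1-Y_e)$ for each transition $z\to z'$ labelled $e$.

**Constants.** Fix $\varepsilon\in(0,1]$ and put

$$
a=\lceil4/\varepsilon\rceil,\quad j_0=10a,\quad r_j=2^{-j^2},\quad \beta_j=r_j^a,\quad \eta_j=2^{-j-2}r_j=2^{j-1}r_{j+1},
$$
$$
\kappa=\lceil200\ln(24/\beta_{j_0})\rceil,\quad K=3+2\cdot10^6\kappa/\beta_{j_0},\quad \gamma_j=\beta_{j+1}^{\kappa K}.
$$

Hidden constants and exponents of polynomials may depend on $\varepsilon$.

**Functionals.** A *functional* is a linear map $\mathcal L$ on multilinear polynomials of degree at most $K$. It must be nonnegative on every product of at most $K$ literals, and zero on those containing a forbidden product. Its *mass* is $\mathcal L[1]$. When the mass is positive we write $\tilde{\mathbb E}=\mathcal L/\mathcal L[1]$.

For a set $S$ of states let $h_S=|S|^{-1}\sum_{z\in S}X_z$. A *reweighting* $w$ is a product of at most $K-3$ factors of the form $(1+2h_S)/4$ or $(3-2h_S)/4$. Each factor is $1/4$ plus a nonnegative combination of literals, so $\tilde{\mathbb E}[w]\ge4^{-K}$. Define

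$$
\mu_w(z)=\frac{\tilde{\mathbb E}[wX_z]}{\tilde{\mathbb E}[w]},\qquad D_w(z,z')=\frac{\tilde{\mathbb E}[wX_z(1-X_{z'})]}{\tilde{\mathbb E}[w]},\qquad y_w(e)=\frac{\tilde{\mathbb E}[wY_e]}{\tilde{\mathbb E}[w]},
$$

and $d_w(z,z')=D_w(z,z')+D_w(z',z)$. We omit $w$ when it is clear. A set used as an argument denotes an average, as in $d(z,S)$.

Any three variables have a genuine joint distribution after reweighting. Hence $D$ and $d$ satisfy the triangle inequality, and

$$
\mu(z)-\mu(z')=D(z,z')-D(z',z),\qquad D(z,z')\le y(e)\ \text{ if } e \text{ labels } z\to z'. \tag{1}
$$

Within one column, $d(z,z')=|\mu(z)-\mu(z')|$.

### 3.1 Weave: A Tree of Relaxations

Each node of the tree is a *block*. A block has a capacity $N$, a set $U$ of at most $N$ states, and its own functional on all the variables. The root has capacity $nL$ and holds all states. Every other block has a *link polynomial* $p$, defined below.

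For a budget $B$, the *tree LP* requires that the root have mass $1$ and $\sum_{c_e<\infty}c_e\mathcal L[Y_e]\le B$, and that

$$
\mathcal L_{\rm child}[\pi]=\mathcal L_{\rm parent}[p\,\pi]\qquad\text{for all }\pi\text{ of degree at most }1. \tag{2}
$$

A block is *terminal* if $\beta_{j_0}N<1$, and then it has no children. Otherwise let $J$ be the largest index with $\beta_JN\ge1$, and put $q_j=\lceil\beta_jN/3\rceil$. A *$j$-group* is a set of $q_j$ states, all within $d$-distance $200r_j$ of one state of $U$.

A non-terminal block has *stages* $j_0-1,j_0,\dots,J$, built in this order. Functionals change while the algorithm runs, and $U$ may grow. A stage is built from the current data. It stores a *snapshot* $(\tilde{\mathbb E}^0,U^0)$ and starts with an empty set $M_j\subseteq U$ of *marked* states.

**Stage $j_0-1$ (scenarios).** Grow a binary tree of reweightings from $w=1$. At a node $w$ let $I_w=\{z\in U:0.1\le\mu_w(z)\le0.9\}$. If the depth is below $K-3$ and $I_w$ contains a $j_0$-group $S$ for $d_w$, give $w$ the children $w(1+2h_S)/4$ and $w(3-2h_S)/4$. A leaf of depth below $K-3$ is *proper*.

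The *error set* of a tuple of leaves $(w_1,\dots,w_\kappa)$ is

$$
\Big\{z\in U:\ \Big|\tfrac1\kappa\textstyle\sum_i\mu_{w_i}(z)-\tilde{\mathbb E}[X_z]\Big|>0.05\Big\}.
$$

The tuple is *good* if its leaves are proper and its error set has fewer than $q_{j_0}$ states.

This stage creates *views*, each consisting of a reweighting and a base set. Each proper leaf $w$ gives the view $(w,I_w)$. Each good tuple gives the view with reweighting $1$ whose base is the error set. Base sets stay fixed until the stage is rebuilt. In each view, $R_{j_0}$ is the union of the base with the current $M_{j_0-1}$.

**Stage $j\ge j_0$ (groups).** In each view, greedily choose a maximal family of disjoint $(j+1)$-groups inside $R_j$. The set $R_{j+1}$ consists of the states left over, together with the current $M_j$.

For each ordered pair $(S,S')$ of chosen groups with $D(S,S')\ge\eta_j/2$, create a child block of capacity $2\beta_jN$ with link polynomial $p=w\,h_S(1-h_{S'})$. Its states are $\{z\in R_j:d(z,S)\le18r_j\}$, evaluated at build time, together with the current $M_j$.

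**Validity.** The *drift* of $z\in U^0$ in a stage is

$$
\Delta(z)=\sum_{i=0}^{K-1}N^{-i}\sum_{z_1,\dots,z_i\in U^0}\big|(\tilde{\mathbb E}-\tilde{\mathbb E}^0)[X_zX_{z_1}\cdots X_{z_i}]\big| .
$$

Stage $j$ is *valid* if the following hold.

- **(V1)** $M_j$ contains every state added to $U$ or to $M_{j-1}$ since stage $j$ was built.
- **(V2)** Every state in $U\setminus M_j$ has drift at most $\gamma_j$.
- **(V3)** $|M_j|\le\gamma_jN$.

A stage is built only when the earlier stages are valid. Rebuilding a stage also rebuilds all later stages of its block. A tree with an LP solution is *valid* if all its stages are built and valid.

### 3.2 Settle: Solving a Relaxation That Depends on Its Solution

Adding blocks changes the LP solution, which can invalidate the stages that created them. Settle slows this feedback by keeping the solution near a list of estimates.

Give a block of capacity $N$ the *credit* $\lambda=N^{32\kappa K}$, and let $\lambda_0$ be the root's credit. For each stage $j$ and each tuple $\zeta\in U^i$ with $1\le i\le K$, the block keeps a *monitor*. A monitor has an estimate $\nu$, a tolerance $\theta=\gamma_j/(8K)$, a size $N^{-i}$, and a weight $\omega=\lambda\gamma_jN^{-i}$. Writing $X_\zeta$ for the product of the tuple's variables, it imposes the constraint

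$$
\big|\mathcal L[X_\zeta]-\nu\,\mathcal L[1]\big|\le\theta\,\big(\mathcal L[1]+1/\lambda_0\big). \tag{3}
$$

If these constraints make the LP infeasible, a Farkas certificate tells us how to move the estimates toward $X^*$. Otherwise Settle repairs the invalid stages. Appendix A.1 gives the procedure.

**Theorem 1** (Polynomial Convergence). *Whenever Settle stops, it returns a valid tree. If $B\ge\mathsf{OPT}$, it stops after at most $4\lambda_0^2$ iterations in expectation, and each iteration takes time polynomial in $L$ and the input size.* (Proof in Appendix **B.2**)

### 3.3 Sever: Recursive Rounding

Sever samples a good tuple and recurses on the children of the corresponding views (Appendix A.2). An arc is exposed to few of these children, because its tail's column is isometric to a subset of an interval. The decrease in capacity more than pays for that exposure.

**Theorem 2** (Rounding Guarantee). *Take a block of a valid tree and a set $W\subseteq U$. In expected polynomial time, Sever returns a random set $F$ of labels of transitions inside $W$ such that:*

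1. *$F$ always hits every path inside $W$ from a state with $\tilde{\mathbb E}[X_z]\ge0.9$ to a state with $\tilde{\mathbb E}[X_z]\le0.1$;*
2. *$\Pr[e\in F]\le CN^\varepsilon\,\tilde{\mathbb E}[Y_e]$ for every arc $e$, where $C=2/\beta_{j_0}$.*

(Proof in Appendix **B.3**)

**Theorem 3** (Length-Bounded Cut Ratio). *For every fixed $\varepsilon>0$, a randomized algorithm finds, with high probability, an $L$-cut of cost $O((nL)^\varepsilon)\,\mathsf{OPT}$ in time polynomial in $L$ and the input size. In particular, length-bounded cut with unit or polynomially bounded integer lengths has a polynomial-time $O(n^\varepsilon)$-approximation. This holds for edge or node deletions, in directed or undirected graphs.* (Proof in Appendix **B.4**)

### 3.4 From One Pair to QoSD

We replace each nonlinear edge by parallel arcs and then repeatedly halve the largest shortfall $T-\mathrm{dist}(s_i,t_i)$. Each halving calls Theorem 3 only with $L=4n$.

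**Theorem 4** (QoSD Ratio). *For every fixed $\varepsilon>0$, a randomized polynomial-time algorithm finds, with high probability, a feasible solution of QoSD with*

$$
\|\mathbf x\|_1\le O\big(n^\varepsilon\min\{k,\sqrt n\}\log2T\big)\cdot\mathsf{OPT}.
$$

(Proof in Appendix **B.5**)

**Remark 1** (Real weights). For real-valued $f_e$, such as the logarithmic weights of [1], multiply the weights and $T$ by $n/\bar\epsilon$ and round up. Theorem 4 then makes every distance at least $T-\bar\epsilon$, with $\log2T$ replaced by $\log(2+nT/\bar\epsilon)$.

## 4 Conclusion

The polynomial dependence on the hop count in guarantees for QoSD is not inherent. For a bounded number of pairs and a polynomially bounded threshold, every ratio $n^\varepsilon$ is attainable in polynomial time, whatever the weight functions. For arbitrarily many pairs, the ratio is $n^{1/2+\varepsilon}$.

## 5 Discussion

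**Limitations.** The results are theoretical. The exponent of the running time is $2^{O(1/\varepsilon^3)}$, so we report no experiments. For small $h$, the bounds of [1, 2] are better. We do not know whether one pair admits a polylogarithmic ratio in polynomial time, or whether the exponent $1/2$ can be lowered to the $1/3$ of [9].

**Broader Impact.** Settle uses the graph only through the validity conditions. It may therefore help remove quasi-polynomial running times from other algorithms that alternate conditioning with decomposition.

## References

[1] N. Do, B. Ngo, Y. Kashuv, C. V. Pham, H. Tong, M. T. Thai. Hephaestus: Mixture generative modeling with energy guidance for large-scale QoS degradation. NeurIPS 2025.

[2] L. N. Nguyen, M. T. Thai. Network resilience assessment via QoS degradation metrics: An algorithmic approach. *POMACS*, 2019.

[3] G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella. Length-bounded cuts and flows. *ACM Trans. Algorithms*, 2010. Preliminary version in ICALP 2006.

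[4] E. Chlamtáč, P. Kolman. How to cut a ball without separating: Improved approximations for length bounded cut. APPROX 2020.

[5] E. Lee. Improved hardness for cut, interdiction, and firefighter problems. ICALP 2017.

[6] A. Kuhnle, V. G. Crawford, M. T. Thai. Network resilience and the length-bounded multicut problem. *POMACS*, 2018.

[7] A. Etgar, A. C. Gilbert, J. Tucker-Foltz. Structural tractability frontiers for metric repair. arXiv:2607.29649.

[8] A. Gupta. Improved results for directed multicut. SODA 2003.

[9] G. Bodwin, L. Samborska. Improved upper bounds for the directed flow-cut gap. arXiv:2604.03412.

[10] J. Chuzhoy, S. Khanna. Polynomial flow-cut gaps and hardness of directed cut problems. *J. ACM*, 2009.

[11] H. D. Sherali, W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.*, 1990.

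[12] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[13] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[14] S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. FOCS 2010.

[15] V. Guruswami, A. K. Sinop. Faster SDP hierarchy solvers for local rounding algorithms. FOCS 2012.

[16] A. B. J. Novikoff. On convergence proofs on perceptrons. Symposium on the Mathematical Theory of Automata, 1962.

[17] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS 2007.

[18] N. Garg, V. V. Vazirani, M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 1996.

[19] R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.

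[20] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

## A DETAILS OF DAEDALUS

### A.1 Settle

Start with an unbuilt root and repeat the following. Monitors are indexed by $m$, and $\mathcal L_m$ is the functional of the block that keeps monitor $m$.

1. If the tree LP is infeasible, abort. Otherwise try to solve it together with all constraints (3).

2. **If there is no solution**, use Farkas' lemma to compute multipliers $\psi_m$ such that every solution of the tree LP satisfies
$$
\sum_m\psi_m\big(\mathcal L_m[X_{\zeta_m}]-\nu_m\mathcal L_m[1]\big)>\sum_m|\psi_m|\,\theta_m\big(\mathcal L_m[1]+1/\lambda_0\big). \tag{4}
$$
Put $\pi_m=\chi|\psi_m|/(\omega_m\theta_m)$, with $\chi>0$ chosen so that $\max_m\pi_m=1$. With probability $\pi_m$, *move* monitor $m$ by adding $\theta_m\,\mathrm{sign}(\psi_m)$ to $\nu_m$.

3. **If there is a solution**, visit the blocks from the root down. Skip those created or discarded in this pass. At each visited block:
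   - (a) Add to $U$ the missing states that are marked in the parent stage that created the block. Mark them in all stages of this block.
   - (b) For each built stage $j$ in increasing order, take every $z\in U\setminus M_j$ whose drift exceeds $\gamma_j$. Mark it in all stages $j'\ge j$. This is a *drift marking at stage $j$*.
   - (c) Find the first stage, if any, that is unbuilt or violates (V3). Discard the subtrees of that stage and all later ones, and build these stages afresh.

   If the pass created no block, stop.

A monitor is created as soon as its tuple lies in $U$. In a newly created block, its estimate starts at $0$. In step 3(a), its estimate starts at $\tilde{\mathbb E}[X_\zeta]$, rounded down to a multiple of $\theta$.

### A.2 Sever

The input is a block and a set $W\subseteq U$. Only labels of transitions inside $W$ are ever selected.

1. If the block is terminal, return all such labels $e$ with $\tilde{\mathbb E}[Y_e]\ge0.8/N$.
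2. Draw $\kappa$ independent leaves $w$ with probabilities $\tilde{\mathbb E}^0[w]$, using the snapshot of stage $j_0-1$. Repeat until the tuple is good. The views of its leaves and the view of the tuple itself are *active*.
3. In each active view, select all labels $e$ with $y_w(e)\ge r_{J+1}$.
4. For each active view, each $j\in[j_0,J]$, and each child $(S,S')$ of stage $j$ in that view, add the output of Sever on the child with
$$
W'=\{z\in W\cap R_j:\ d(z,S)\le17r_j,\ d(z,S')\le17r_j\}.
$$

## B THEOREMS AND PROOFS

We use the following consequences of $j_0\ge40$ and $\kappa\le15j_0^3$:

$$
\beta_j^2\le\beta_{j+1}\le r_{j+1},\qquad \eta_j\ge10^5r_{j+1},\qquad 8(4\kappa+1)r_{j_0}\le1,\qquad 2\gamma_{j+1}\le\gamma_j\le2^{-200K}.
$$

A superscript $0$ denotes a snapshot value.

### B.1 Properties of Valid Stages

**Lemma 1** (Stability). *Let stage $j$ be valid and let $w$ be a node of the scenario tree. Let $z\in U\setminus M_j$, and let $S,S'\subseteq U^0$ have at least $q_{j+1}$ states each. Then $\mu_w(z)$, $d_w(z,S)$ and $D_w(S,S')$ are within $r_{j+1}$ of their snapshot values. Moreover $\tilde{\mathbb E}^0[w]\le2\tilde{\mathbb E}[w]$.*

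*Proof.* Put $\beta=\beta_{j+1}$. All sets involved, including those in $w$, lie in $U^0$ and have at least $\beta N/3$ states. Let $\Pi$ be a product of averages $h_{S_1},h_{S_2},\dots$ over such sets.

If $\Pi$ has at most $K-1$ factors, (V2) shows that $\tilde{\mathbb E}[X_z\Pi]$ has changed by at most $(3/\beta)^K\gamma_j$. To bound the change in $\tilde{\mathbb E}[\Pi]$, expand the first factor as an average over $S_1$. By (V3), at most a $3\gamma_j/\beta$ fraction of $S_1$ is marked. So this change is at most $2(3/\beta)^K\gamma_j$.

Each numerator and denominator in the statement is a combination of such terms, with absolute coefficients summing to at most $2^K$. It therefore changes by at most $\xi=2(6/\beta)^K\gamma_j$. The denominators are at least $4^{-K}$ and the ratios lie in $[0,1]$. Hence each ratio changes by at most $2\cdot4^K\xi\le\beta\le r_{j+1}$. The last claim follows from $\xi\le4^{-K}$. ∎

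Call a set *$j$-sparse* if each of its subsets of current $d$-diameter at most $100r_j$ has at most $\beta_jN$ states.

**Lemma 2** (Sparsity). *If stage $j$ is valid, then $R_{j+1}$ is $(j+1)$-sparse in every view. In particular, $R_{J+1}=\emptyset$ when stage $J$ is valid.*

*Proof.* The set $R_{j+1}$ is the union of $M_j$ and a set that contained no $(j+1)$-group in the snapshot. Let $Z\subseteq R_{j+1}$ have diameter at most $100r_{j+1}$. If $Z\subseteq M_j$, use (V3). Otherwise pick $z\in Z\setminus M_j$.

Split $Z\setminus M_j$ into the set $Z_1$ of states within snapshot distance $200r_{j+1}$ of $z$ and the rest, $Z_2$. Then $|Z_1|<q_{j+1}$, since $Z_1$ contained no group. Also $|Z_2|<q_{j+1}$, since otherwise the change in $d(z,Z_2)$ contradicts Lemma 1. Thus $|Z|\le\frac23\beta_{j+1}N+\gamma_jN\le\beta_{j+1}N$.

For $j=J$ this bound is below $1$, which excludes even singletons. ∎

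**Lemma 3** (Children). *Suppose the stages up to $j$ are valid. Then each child $(S,S')$ of stage $j$ respects its capacity and satisfies $D(S,S')\ge\eta_j/4$. Its mass is at least $\gamma_j$ times its parent's mass.*

*Proof.* At build time, the child's states formed a subset of $R_j$ of diameter at most $36r_j$. By Lemma 2 there were at most $\beta_jN$ of them. At most $\gamma_jN$ have been added since.

Lemma 1 gives $D(S,S')\ge\eta_j/2-r_{j+1}\ge\eta_j/4$. By (2), the ratio of masses is $\tilde{\mathbb E}[w]\,D(S,S')\ge4^{-K}\eta_j/4\ge\gamma_j$. ∎

**Lemma 4** (Good Tuples). *One draw in step 2 of Sever is good with probability at least $1/2$.*

*Proof.* All values in this proof refer to the snapshot. Put $\beta=\beta_{j_0}$. The two children of a node $w$ sum to $w$. So a leaf can be drawn by a random descent, along which each $\mu_w(z)$ is a martingale.

Consider a split on a group $S$. Let $w'=w(1+2h_S)/4$, and let $\pi$ be the probability of descending to $w'$. For $z\in S$,

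$$
\pi\big(\mu_{w'}(z)-\mu_w(z)\big)=\tfrac12\big(\mu_w(z)(1-\mu_w(S))-D_w(z,S)\big)\ge\tfrac12(0.01-400r_{j_0})\ge\tfrac1{250}.
$$

The split therefore raises the expectation of $\mu_w(z)^2$ by at least $10^{-5}$ for $z\in S$, and lowers it for no state. Since $\sum_{z\in U}\mu_w(z)^2\le N$, the expected depth of the leaf is at most $3\cdot10^5/\beta$. By Markov's inequality and a union bound, all $\kappa$ leaves are proper except with probability at most $1/4$.

By Hoeffding's inequality, a given state lies in the error set with probability at most $2e^{-\kappa/200}\le\beta/12$. So the error set has at least $\beta N/3$ states with probability at most $1/4$. ∎

### B.2 Polynomial Convergence

*Proof of Theorem 1.*

**Validity.** Steps 3(a)–(c) establish (V1)–(V3) at each visited block. A child of stage $j$ has credit

$$
(2\beta_j)^{32\kappa K}\lambda\le\gamma_j^8\lambda. \tag{5}
$$

By Lemma 3 and induction from the root, every visited block has mass at least $\lambda/\lambda_0\ge1/\lambda_0$. So its $\tilde{\mathbb E}$ is defined, and a pass that creates no block leaves a valid tree. Moreover, (3) and the initialization rule show that all monitors of a visited block satisfy

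$$
|\tilde{\mathbb E}[X_\zeta]-\nu|\le2\theta. \tag{6}
$$

**Size of an iteration.** One build of stage $j$ creates at most $(2^K+2^{\kappa K})(3/\beta_{j+1})^2\le1/\gamma_j$ children. By (5), the current children of a block hold at most half its credit in total. Credits are at least $1$, so the tree never has more than $2\lambda_0$ blocks.

The LP coefficients come from the input, from set sizes, and from estimates lying on fixed grids. They do not inherit the bit length of earlier solutions. Each iteration thus takes polynomial time.

**Moves pay for rebuilding.** Fix a block $\tau$ and any moment of the run. Let $A_j$ be the total size of all moves made so far on its stage-$j$ monitors. Let $\Gamma_\tau$ be the sum of $\omega\theta^2$ over all moves in the block.

Since $\gamma_j\ge\gamma_J\ge N^{-2\kappa K}$, each move satisfies

$$
\omega\theta^2\ge\lambda\gamma_j^4\cdot\text{size}\ge1 .
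$$

In particular $\Gamma_\tau\ge\lambda\sum_j\gamma_j^4A_j$.

Consider a drift marking of $z$ at stage $j$. Inequality (6) holds both now and when that stage was last built. So the monitors that have not moved in between contribute at most $4K\theta=\gamma_j/2$ to $\Delta(z)$. A monitor that has moved contributes at most $N$ times its size. Hence, since the last build, stage-$j$ monitors whose tuples begin with $z$ have made moves of total size at least $\gamma_j/(2N)$. No move is charged twice in this way, so there are at most $2NA_j/\gamma_j$ drift markings at stage $j$.

At most $N$ states ever enter $U$. A violation of (V3) at stage $j$ requires more than $\gamma_jN$ events since its last build, each an insertion or a drift marking at a stage $i\le j$. The number of violations is therefore at most $2\gamma_j^{-2}(1+\sum_{i\le j}A_i)$. Including the first build and the rebuilds caused by earlier stages, stage $j$ is built at most $4\gamma_j^{-2}(1+\sum_{i\le j}A_i)$ times.

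By (5), the total credit of all children ever created by $\tau$ is at most

$$
\lambda\sum_j4\gamma_j^5\Big(1+\sum_{i\le j}A_i\Big)\le\frac{\lambda+\Gamma_\tau}4 .
$$

Now let $H_\tau\in[0,1]$ be any numbers that do not increase from parent to child. Sum over all blocks ever created, including discarded ones. This gives $\sum H_\tau\lambda_\tau\le\lambda_0+\frac14\sum H_\tau(\lambda_\tau+\Gamma_\tau)$, that is,

$$
\sum_\tau H_\tau\lambda_\tau\le\frac43\lambda_0+\frac13\sum_\tau H_\tau\Gamma_\tau. \tag{7}
$$

**The potential.** Assume $B\ge\mathsf{OPT}$. Let $H_\tau$ be the product of the link polynomials from the root to $\tau$, evaluated at $X^*$. Each factor lies in $[0,1]$, so (7) applies. The functionals $\mathcal L_\tau[\pi]=H_\tau\,\pi(X^*,Y^*)$ solve the tree LP, so Settle never aborts.

Write $H_m$ for the value $H_\tau$ of the block keeping monitor $m$. Define, over the current monitors,

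$$
\Phi=\sum_m\omega_mH_m\big(\nu_m-X^*_{\zeta_m}\big)^2\ \ge0 .
$$

The monitors of a block have total weight at most $\lambda K\sum_j\gamma_j\le\lambda$, and their estimates start in $[0,1]$. So creating them adds at most $H_\tau\lambda_\tau$ to $\Phi$ over the block's lifetime. Discarding blocks cannot increase $\Phi$.

In step 2, apply (4) to the solution above. The expected change of $\Phi$ is

$$
\chi\sum_m|\psi_m|\theta_mH_m-2\chi\sum_m\psi_mH_m\big(X^*_{\zeta_m}-\nu_m\big)\le-\sum_m\pi_m\,\omega_m\theta_m^2\Big(H_m+\frac2{\lambda_0}\Big).
$$

Thus, after any fixed number of iterations,

$$
\mathbb E\sum_\tau\Big(H_\tau+\frac2{\lambda_0}\Big)\Gamma_\tau\le\mathbb E\sum_\tau H_\tau\lambda_\tau\le\frac43\lambda_0+\frac13\,\mathbb E\sum_\tau H_\tau\Gamma_\tau .
$$

It follows that $\mathbb E\sum_\tau\Gamma_\tau\le\lambda_0^2$.

Each execution of step 2 adds at least $1$ to $\sum_\tau\Gamma_\tau$. Each execution of step 3 except the last creates a block. By (7) with all $H_\tau=1$, the number of blocks ever created is at most $\frac43\lambda_0+\frac13\sum_\tau\Gamma_\tau$. The expected number of iterations is therefore at most $4\lambda_0^2$. ∎

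### B.3 Rounding Guarantee

The *drop* of a function along a path is its first value minus its last value. We repeatedly use the following observation.

**Band crossing.** Suppose $g$ decreases by at most $\delta$ per step along a path that starts with $g\ge b+\eta$ and ends with $g\le b$, where $\eta>2\delta$. Then some subpath has all its values in $(b,b+\eta)$ and has drop at least $\eta-2\delta$. To see this, take the first state with $g\le b$ and the last earlier state with $g\ge b+\eta$, and keep the states strictly between them.

*Proof of Theorem 2.* We use induction from the leaves of the tree.

In a terminal block, a path as in claim 1 contains a simple path with the same endpoints and fewer than $N$ steps. By (1), one of its labels has $\tilde{\mathbb E}[Y_e]\ge0.8/N$ and is selected. Claim 2 holds because $1.25N\le C$.

Now take a non-terminal block. Each set $W'$ is contained in the child's state set. Indeed, the child holds all of $M_j$. An unmarked state of $W'$ was in $R_j$ at build time by (V1), and had $d^0(z,S)\le18r_j$ by Lemma 1. So the recursive calls are legitimate. Each block is called at most once, and Lemma 4 then gives the running time.

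**Claim 1.** Suppose a path $P$ as in the claim is not hit. By step 3 of Sever and (1), every step $z\to z'$ of $P$ has $D(z,z')<r_{J+1}$ in every active view.

We will find one active view in which the following holds for every $j=j_0,\dots,J+1$:

> $(\ast_j)$ Some subpath $P_j$ of $P$ lies in $R_j$, and some function $g_j$ has drop at least $2r_j$ along $P_j$, where $g_j-\mu$ is $(\frac12-2^{1-j})$-Lipschitz for $d$.

For $j=J+1$ this contradicts Lemma 2.

*The base case.* We take $g_{j_0}=\mu$. Begin with the view of the tuple, whose reweighting is $1$, and cross the band $(0.8,0.9)$. If the resulting subpath lies in $R_{j_0}$, we are done. Otherwise it contains a state $z\notin R_{j_0}$ with $\mu(z)>0.8$. Continue from $z$ and cross the band $(0.1,0.2)$. Either we are done, or we find a later state $z'\notin R_{j_0}$ with $\mu(z')<0.2$.

Both $z$ and $z'$ are unmarked in stage $j_0-1$ and lie outside the error set. By Lemma 1, the average of $\mu_{w_i}(z)-\mu_{w_i}(z')$ over the tuple is at least $0.6-0.1-4r_{j_0}\ge0.45$. Fix a leaf $w_i$ attaining this bound.

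Between $z$ and $z'$, the function $\mu_{w_i}$ crosses a band of width $0.1$ inside $[0.15,0.85]$. By Lemma 1, each state of the resulting subpath is either marked or in the base $I_{w_i}$. So $(\ast_{j_0})$ holds in the view of $w_i$.

*The inductive step.* Assume $(\ast_j)$ with $j\le J$. Whenever $g-\mu$ is $\frac12$-Lipschitz, (1) gives

$$
g(z)-g(z')\le\tfrac32D(z,z')-\tfrac12D(z',z). \tag{8}
$$

Cut $P_j$ into consecutive pieces. Each piece ends at the first state at distance at least $r_j$ from its start, and the next piece starts there. By (8), the unfinished remainder has drop less than $\frac32r_j$. So some finished piece $Q$, from $x$ to $x'$, has nonnegative drop.

For this piece, (8) gives $D(x',x)\le3D(x,x')$. Also $D(x,x')\le r_j+r_{J+1}\le2r_j$. Hence $r_j\le d(x,x')\le8r_j$, and all of $Q$ lies within distance $8r_j$ of $x$.

Put $g_{j+1}=g_j-2^{-j}d(x,\cdot)$. This function has the Lipschitz bound required in $(\ast_{j+1})$. Its drop along $Q$ is at least $2^{-j}r_j=4\eta_j$. By (8), it decreases by at most $\frac32r_{j+1}$ per step.

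Let $b=g_{j+1}(x)$. Along $Q$, cross the band $(b-\eta_j,b)$ and afterwards the band $(b-4\eta_j,b-3\eta_j)$. Both resulting subpaths have drop at least $\eta_j-3r_{j+1}\ge2r_{j+1}$. If either lies in $R_{j+1}$, then $(\ast_{j+1})$ holds.

Otherwise $Q$ visits states $z,z'\in R_j\setminus R_{j+1}$, in this order, with $g_{j+1}(z)-g_{j+1}(z')>2\eta_j$. By (8), $D(z,z')\ge\eta_j$. Both states are unmarked in stage $j$, so they were in $R_j$ when it was built. They were not left over, so they belong to groups $S$ and $S'$. Lemma 1 gives $d(z,S),\,d(z',S')\le401r_{j+1}$, and therefore

$$
D^0(S,S')\ge D(S,S')-r_{j+1}\ge D(z,z')-803r_{j+1}\ge\eta_j/2 .
$$

So the child $(S,S')$ exists. Let $\tilde{\mathbb E}'$ be its normalized functional. By (2) and Lemma 3,

$$
\tilde{\mathbb E}'[1-X_z]\le\frac{D(S,z)}{D(S,S')}\le\frac{1604\,r_{j+1}}{\eta_j}\le0.1,\qquad \tilde{\mathbb E}'[X_{z'}]\le\frac{D(z',S')}{D(S,S')}\le0.1 .
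$$

Every state of $Q$ is within $16r_j+401r_{j+1}\le17r_j$ of both $S$ and $S'$, so $Q$ lies in $W'$. By induction, the recursive call hits the part of $Q$ from $z$ to $z'$. This contradicts the choice of $P$, so $(\ast_{j+1})$ holds. Claim 1 follows.

**Claim 2.** Fix an arc $e=(u,v)$, an active view and a stage $j$.

We first bound, for any state $x$, the number of groups $S$ with $d(x,S)\le18r_j$. At least half of each such group lies within $36r_j$ of $x$. The groups are disjoint subsets of the $j$-sparse set $R_j$. So there are at most $2\beta_jN/q_{j+1}\le6\beta_j/\beta_{j+1}$ of them.

A recursive call can select $e$ only if its set $W'$ meets the column of $u$. Split this column by the value of $\mu$ into at most $1/r_j$ parts of diameter at most $r_j$, and pick a representative of each. Both groups of such a call are within $18r_j$ of one representative. So there are at most $r_j^{-1}(6\beta_j/\beta_{j+1})^2$ such calls.

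In each of them, $\tilde{\mathbb E}'[Y_e]\le4y_w(e)/\eta_j$ by (2) and Lemma 3. Since $j\ge10a$,

$$
\frac1{r_j}\Big(\frac{6\beta_j}{\beta_{j+1}}\Big)^2\frac4{\eta_j}\le r_j^{-2}\,2^{4aj+2a+j+10}\le r_j^{-3}.
$$

Also $(2\beta_j)^\varepsilon\le2r_j^4$. By induction, these calls together select $e$ with probability at most $2r_j\,CN^\varepsilon y_w(e)$.

Step 3 of Sever contributes at most $y_w(e)/r_{J+1}\le N^{2/a}y_w(e)\le N^\varepsilon y_w(e)$. Summing over the stages, one active view contributes at most $(1+4Cr_{j_0})N^\varepsilon y_w(e)$.

Finally we average over the tuple. By Lemma 1, the sum over all leaves satisfies

$$
\sum_w\tilde{\mathbb E}^0[w]\,y_w(e)\le2\sum_w\tilde{\mathbb E}[wY_e]=2\tilde{\mathbb E}[Y_e].
$$

Conditioning on a good tuple at most doubles expectations, by Lemma 4. So the expected sum of $y_w(e)$ over the active views is at most $(4\kappa+1)\tilde{\mathbb E}[Y_e]$. Therefore

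$$
\Pr[e\in F]\le(4\kappa+1)(1+4Cr_{j_0})\,N^\varepsilon\,\tilde{\mathbb E}[Y_e]\le CN^\varepsilon\,\tilde{\mathbb E}[Y_e]. \qquad∎
$$

### B.4 Length-Bounded Cut Ratio

*Proof of Theorem 3.* Try $B=0$ and all $B=2^ic_e$ with $c_e<\infty$ and $0\le i\le\lceil\log_2|E|\rceil$. One of these values lies in $[\mathsf{OPT},2\,\mathsf{OPT}]$. For each value, run Settle for at most $8\lambda_0^2$ iterations. If it stops, run Sever at the root with $W$ equal to the set of all states.

At the root, $\tilde{\mathbb E}[X_{(s,0)}]=1$ and $\tilde{\mathbb E}[X_{(t,L-1)}]=0$, and $\tilde{\mathbb E}[Y_e]=0$ whenever $c_e=\infty$. By Theorem 2, every output is an $L$-cut, and its expected cost is at most $C(nL)^\varepsilon B$. For the right $B$, Theorem 1 and Markov's inequality give cost at most $4C(nL)^\varepsilon\mathsf{OPT}$ with probability at least $1/4$. Repeating and keeping the cheapest cut makes the failure probability exponentially small.

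With polynomially bounded lengths we may assume $L\le n^{O(1)}$, and then rescale $\varepsilon$. An undirected edge becomes two opposite arcs, which loses a factor $2$. A deletable node becomes a deletable arc of length $0$ by node splitting. ∎

### B.5 QoSD Ratio

*Proof of Theorem 4.*

**Step 1: From budgets to deletions.** Replace each edge $e$ by parallel arcs. For every $i\ge0$ with $2^i\le b_e$, add an arc of length $f_e(2^i-1)$ and cost $2^i$. Add one more arc of length $f_e(b_e)$ and infinite cost.

Given a budget $x_e$, delete the arcs with $2^i\le x_e$. This costs at most $2x_e$ and leaves only lengths of at least $f_e(x_e)$. Conversely, given a set of deletions, put $x_e=2^i-1$ for the first surviving index $i$, or $x_e=b_e$ if none survives. Then $f_e(x_e)$ is the shortest surviving length, and $x_e$ is at most the deleted cost.

Up to a factor $2$, it therefore suffices to approximate the deletion problem. Let $F^*$ be its optimal solution, of cost $\mathsf{OPT}$. We may assume $\mathsf{OPT}>0$.

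**Step 2: Phases.** We run phases with $\sigma=T,T/2,T/4,\dots$. A phase starts with a graph $G$ in which all pairs have distance at least $T-\sigma$. It deletes arcs until all pairs have distance at least $T-\sigma/2$. Distances are integers, so $\lfloor\log_2T\rfloor+1$ phases suffice.

Within a phase, an *$i$-cut* is a set of finite-cost arcs whose removal from $G$ makes $\mathrm{dist}(s_i,t_i)\ge T-\sigma/4$. For any nonnegative prices $p$ on these arcs, we can find an $i$-cut of price at most $\alpha\,p(F^*)$, where $\alpha=O(n^{2\varepsilon})$.

To do so, assume $\mathrm{dist}(s_i,t_i)<T$, since otherwise the empty set works. Put $L=4n$ and $\Delta=(T-\mathrm{dist}(s_i,t_i))/L$. Give each arc $e=(u,v)$ reachable from $s_i$ the new length

$$
\big\lceil\big(\ell_e+\mathrm{dist}(s_i,u)-\mathrm{dist}(s_i,v)\big)/\Delta\big\rceil\ge0 .
$$

Then $F^*$ is an $L$-cut for the new lengths. Rounding adds less than $n$ to the length of a simple path. So any $L$-cut leaves original distance at least $T-n\Delta\ge T-\sigma/4$, and Theorem 3 gives the required $i$-cut.

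Using the prices $c$ for each pair completes a phase at cost at most $k\alpha\,\mathsf{OPT}$. It remains to complete a phase at cost $O(\alpha\sqrt n\log^2n)\,\mathsf{OPT}$.

**Step 3: A common fractional solution.** We seek a distribution over $i$-cuts for each $i$, and numbers $\xi_e$ bounding the probability of arc $e$ in every one of these distributions. Minimizing $\sum_ec_e\xi_e$ over the finite-cost arcs is an LP. Its dual is

$$
\max\sum_io_i\quad\text{subject to}\quad p_i\ge0,\quad\sum_ip_i\le c,\quad o_i\le p_i(F)\ \text{ for every $i$-cut }F .
$$

Try the powers of two as $B$, so that one choice lies in $[\mathsf{OPT},2\,\mathsf{OPT}]$, and add the constraint $\sum_io_i\ge2\alpha B$. For prices with $\sum_ip_i\le c$, Step 2 supplies $i$-cuts $F_i$ with $\sum_ip_i(F_i)\le\alpha\,c(F^*)\le\alpha B$. So we can always exhibit a violated constraint.

The ellipsoid method [20] then certifies infeasibility in polynomial time, using polynomially many cuts. By duality, the primal restricted to these cuts has value at most $2\alpha B$, and we solve it. Let $\mathrm{vol}(A)$ be the sum of $c_e\xi_e$ over the finite-cost arcs with tails in $A$. Then $\mathrm{vol}(V)\le4\alpha\,\mathsf{OPT}$.

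**Step 4: Rounding.** Put $\rho=\lceil\sqrt n\rceil$, $I=\lceil\log_2(2n^2)\rceil$ and $\delta=\sigma/(16I)$. First delete every arc with $\xi_e\ge1/(4\rho)$, at cost at most $4\rho\,\mathrm{vol}(V)$.

Then process the pairs in turn. Let $(s,t)$ be pair $i$, and let $\mathrm{dist}'$ denote distance in the graph $G'$ present when its turn begins. For $0\le l\le I$ put

$$
V_l=\{u:\ \mathrm{dist}'(s,u)+\mathrm{dist}'(u,t)<T-\sigma/2+l\delta\}.
$$

Choose $l<I$ with $\mathrm{vol}(V_{l+1})\le2\,\mathrm{vol}(V_l)+\mathrm{vol}(V)/n^2$. Such an $l$ exists, since otherwise $\mathrm{vol}(V_I)>\mathrm{vol}(V)$. We say that the pair *charges* the nodes of $V_l$.

For $u\in V_l$, let $P_u$ be a simple shortest $s$–$u$ path in $G'$ followed by a simple shortest $u$–$t$ path. A random $i$-cut avoids the first $\rho$ and the last $\rho$ arcs of $P_u$ with probability at least $1/2$. Sample $I$ independent $i$-cuts, and repeat until every $u\in V_l$ has a sample with this property. Each attempt succeeds with probability at least $1/2$.

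Delete all sampled arcs with tails in $V_{l+1}$. The expected cost is at most $2I\,\mathrm{vol}(V_{l+1})$.

An $s$–$t$ walk in $G'$ shorter than $T-\sigma/2+(l+1)\delta$ stays in $V_{l+1}$. If it survived the deletion, it would avoid an entire $i$-cut, which is impossible. So the pair now has distance at least $T-\sigma/2$.

**Step 5: Each node is charged $O(\sqrt n\log n)$ times.** Let $u$ be charged, and let $F$ be a sample that avoids both ends of $P_u$. The walk $P_u$ is shorter than $T-7\sigma/16$, whereas $\mathrm{dist}_{G-F}(s,t)\ge T-\sigma/4$. Therefore

$$
\mathrm{dist}_{G-F}(s,u)>\mathrm{dist}'(s,u)+\delta\qquad\text{or}\qquad\mathrm{dist}_{G-F}(u,t)>\mathrm{dist}'(u,t)+\delta .
$$

We treat the first case, as the second is symmetric. The $s$–$u$ part of $P_u$ contains an arc of $F$, so it has more than $\rho$ arcs. Let $v$ be any of its first $\rho$ nodes. Since $F$ avoids the part before $v$, we have $\mathrm{dist}_{G-F}(v,u)>\mathrm{dist}'(v,u)+\delta$.

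Suppose a $v$–$u$ path shorter than $\mathrm{dist}'(v,u)+\delta$ survives the deletion. Substituting it into $P_u$ gives a walk in $G'$ shorter than $T-\sigma/2+(l+1)\delta$. So the path lies in $V_{l+1}$, and having survived, it avoids $F$. This contradicts the previous inequality. Thus the distance from $v$ to $u$ rises by at least $\delta$.

On the other hand, $\mathrm{dist}'(v,u)<\mathrm{dist}_G(v,u)+\sigma$. Otherwise, substituting a shortest path of $G$ into $P_u$ would give $\mathrm{dist}_G(s,t)<T-\sigma$. Distances never decrease, so an ordered pair of nodes takes part in at most $\sigma/\delta=16I$ such rises during the phase.

Each charge of $u$ uses $\rho$ of the at most $2n$ ordered pairs containing $u$. Hence $u$ is charged at most $32nI/\rho$ times. As $k\le n^2$, the expected cost of the phase is at most

$$
\Big(4\rho+2I\Big(\frac{64nI}\rho+1\Big)\Big)\mathrm{vol}(V)=O(\alpha\sqrt n\log^2n)\,\mathsf{OPT}.
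$$

In each phase, run both methods repeatedly and keep the cheapest outcome. Summing over the phases and rescaling $\varepsilon$ proves the theorem. ∎
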